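# Generalized Resample-Move: A Short Proof of the Bias and Variance Expansions under Explicit Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized resample-move draws $k$ points from a possibly dependent sample by importance resampling and runs a Markov chain of length $\ell$ from each. Tan (2015) derived expansions for the bias and variance of the resulting average when either $k$ or $\ell$ is bounded, treating the two cases separately and leaving the regularity conditions unspecified. We give one short proof for both cases. It assumes asymptotic regularity of the initial sample for functions below an envelope, a bound on the mean squared error of a single chain by a multiple of the envelope that vanishes if $\ell\to\infty$, and a Lindeberg-type condition on the mean importance weight. Under these conditions, $k$ and $\ell$ may also grow together, and the remainders are controlled by the initial sample size alone. Weights and test functions may be unbounded. Two examples show that the variance expansion can fail if either of the last two conditions is omitted.

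**Key words and phrases.** Asymptotic variance; Importance resampling; Ratio estimator; Resample-move; Sequential Monte Carlo; Uniform boundedness.

## 1 Introduction

Many Monte Carlo algorithms turn a sample for one distribution into a sample for another by resampling and then applying Markov transitions. Resample-move (Gilks & Berzuini 2001) applies one transition to each resampled point. Generalized resample-move (Tan 2015) resamples fewer points, runs a chain from each, and keeps every state visited. Waste-free sequential Monte Carlo (Dau & Chopin 2022) is a closely related method. The available theory includes central limit theorems (Gilks & Berzuini 2001; Chopin 2004; Dau & Chopin 2022) and finite-sample error bounds (Le Fay et al. 2026).

Proposition 1 of Tan (2015) is a result of a different kind. It expands the actual mean and variance of the output average, and it describes the input sample only through the first two moments of its averages. The proposition is stated under unspecified "suitable conditions," and its derivation is divided according to whether the length or the number of the chains is bounded. A rigorous proof must supply conditions and overcome two difficulties: resampling introduces a random denominator, and the functions being averaged change with the chain length.

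Three ideas suffice. The first is to condition once, on the input sample, and treat each chain average as a single observation. This standard step is exact for every number and length of chains. The second is to clear the denominator instead of expanding it. The error in linearizing a ratio is then a small multiple of the ratio itself, and can be absorbed. The identity involved is familiar in importance sampling (e.g., Agapiou et al. 2017), and the accompanying bound of a ratio by the largest value being averaged is used by Doukhan & Lang (2009). The third idea is that Tan's assumption on the input sample, although made for one function at a time, gives uniform bounds by the uniform boundedness principle. This removes the need to distinguish short chains from long ones.

In this article, we combine these ideas to prove both of Tan's expansions in both of his cases. Besides his assumption on the input sample, we use a tail condition on the mean weight and an envelope bound on the error of one chain, which involves ergodicity only if the chain length grows. Section 2 states the result and relates the conditions to standard ones. Section 3 shows that neither added condition can be omitted. The entire proof of the expansions is in Appendix I.1.

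## 2 Generalized resample-move

### 2.1 Setup

Let $P_1$ and $P_2$ be probability distributions with density ratio $r=dP_2/dP_1$, and let $\Psi_2$ be a Markov kernel leaving $P_2$ invariant. Write $E_j$ and $V_j$ for expectation and variance under $P_j$. All functions are measurable and real-valued.

For each $n_1$, let $S_1=\{x_1,\ldots,x_{n_1}\}$ be a sample whose elements may be dependent. Denote the plain and weighted averages over $S_1$ by
$$
\bar\varphi=\frac1{n_1}\sum_{i=1}^{n_1}\varphi(x_i),\qquad \hat E(f)=\overline{rf}\,/\,\bar r .
$$
Given $S_1$, draw $y_1,\ldots,y_k$ independently from $S_1$ with probabilities proportional to $r(x_i)$. If $\bar r=0$, use equal probabilities and put $\hat E(f)=\bar f$. From each $y_i$, independently run a chain $y_{i,1},\ldots,y_{i,\ell}$ with kernel $\Psi_2$. The output sample $S_2$ has size $n_2=k\ell$. For a $P_2$-integrable function $g$, the estimator of $E_2(g)$ is
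$$
\bar g_2=\frac1{n_2}\sum_{i=1}^k\sum_{j=1}^{\ell}g(y_{i,j}).
$$
For a generic chain with initial value $y_0$, let $G_\ell=\ell^{-1}\sum_{j=1}^\ell g(y_{0,j})$, and define its mean and mean squared error by
$$
h_\ell(y)=E(G_\ell\mid y_0=y),\qquad s_\ell(y)=E[\{G_\ell-E_2(g)\}^2\mid y_0=y].
$$

**Definition 1** (Tan 2015). The sample $S_1$ is *asymptotically regular* for a $P_1$-integrable function $\varphi$ if there is a finite number $v_1(\varphi)$ such that
$$
E(\bar\varphi)=E_1(\varphi)+O(n_1^{-1}),\qquad \operatorname{var}(\bar\varphi)=n_1^{-1}v_1(\varphi)+o(n_1^{-1}).
$$

### 2.2 Bias and variance

Let $L$ be the set of chain lengths in use. We assume that the following conditions hold for some function $W\ge1$.

**(C1)** $S_1$ is asymptotically regular for each $\varphi$ with $|\varphi|\le rW$.

**(C2)** There is a sequence of constants $\delta_\ell\to0$ such that $s_\ell\le\delta_\ell W$ for all $\ell\in L$.

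**(C3)** For each $\epsilon>0$,
$$
E\big[M^2(\bar r-1)^2\,1\{|\bar r-1|>\epsilon\}\big]=o(n_1^{-1}),
$$
where $M$ is $\max_iW(x_i)$ or any other upper bound on $\hat E(W)$.

**Proposition 1.** *Assume (C1)–(C3). As $n_1\to\infty$ and $n_2\to\infty$, with $k\ge1$ and $\ell\in L$ otherwise arbitrary,*
$$
E(\bar g_2)=E_2(g)+O\Big(\frac1{n_1}\Big),\tag{1}
$$
$$
\operatorname{var}(\bar g_2)=\frac1{n_1}v_1[r\{h_\ell-E_2(g)\}]+\frac1k\operatorname{var}_{y_0\sim P_2}(G_\ell)+o\Big(\frac1{n_1}\Big).\tag{2}
$$

Tan's statement has the same leading terms. It requires $k$ or $\ell$ to be bounded, and has $n_1^{-1}+n_2^{-1}$ in place of $n_1^{-1}$ in both remainders. It therefore follows from Proposition 1, with (C1)–(C3) as the suitable conditions.

Condition (C1) is Tan's hypothesis, which he imposes for all functions. No uniformity in $\varphi$ is assumed.

Condition (C2) holds with $\delta_\ell=1/\ell$ and
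$$
W=1+\sup_{\ell\in L}\ell s_\ell
$$
whenever this function is finite. Suppose that each $s_\ell$ is finite. If $\ell$ is bounded, then $W$ is finite without any mixing assumption, so kernels that never move between modes are allowed. If $\ell$ is unbounded, then $W$ is finite provided that the chain from each initial value is itself asymptotically regular for $g$, as a sample for $P_2$. Slower convergence is also allowed, because (C2) prescribes no rate.

Condition (C3) excludes rare samples that have an atypical total weight and still contribute to the variance at order $n_1^{-1}$. For bounded $W$, it is a condition on the single average $\bar r$.

### 2.3 Sufficient conditions

The following criteria play no part in the proof of Proposition 1. They show that its conditions follow from familiar ones, and are proved in Appendix I.2.

**Proposition 2.** *Condition (C3) holds in each of the following cases.*

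*(a) $W$ is bounded, (C1) holds, and $n_1^{1/2}(\bar r-1)$ converges in distribution to $N\{0,v_1(r)\}$.*

*(b) $\max_iE\{W(x_i)^6\}=O(1)$ and $E\{(\bar r-1)^6\}=o(n_1^{-2})$.*

*(c) $S_1$ is an independent sample from $P_1$ and $E_1\{(1+r^2)W^2\}<\infty$. In this case (C1) also holds, with $v_1=V_1$.*

*Condition (C2) holds for all chain lengths in the following case.*

*(d) $g^2\le W$, $E_2(W)<\infty$, and $\Psi_2$ is $W$-uniformly ergodic: for some $c<\infty$ and $0<\rho<1$, $|\Psi_2^jf-E_2(f)|\le c\rho^jW$ whenever $|f|\le W$ and $j\ge0$.*

Case (a) asks only for the usual central limit theorem for $\bar r$. Case (b) allows dependence together with unbounded $r$ and $g$, and asks for less than the usual order $n_1^{-3}$ of a sixth moment.

### 2.4 Comparisons

*Remark 1.* According to the main text of Tan (2015), the original derivation contains a lemma on importance resampling and separate arguments for bounded $\ell$ and bounded $k$. We have not seen the supplement containing it, and our comparison rests on that description. The proof here has no division into cases and no Taylor expansion. It needs no limit of $\ell\operatorname{var}(G_\ell)$, no sum of autocovariances, and no central limit theorem. Apart from elementary inequalities, its only outside tool is the uniform boundedness principle.

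*Remark 2.* Dau & Chopin (2022) also treat two regimes separately. For fixed chain length, their Proposition 3 applies the central limit theorem for sequential Monte Carlo on a space of paths. For growing length, their Theorem 1 assumes bounded weights and test functions, uniformly ergodic kernels, and at most polynomial growth of the number of chains. These are limits in distribution over several stages, which neither imply nor follow from (1)–(2). For the ratio $\hat E(f)$ alone, moment bounds are given by Agapiou et al. (2017) and Deligiannidis et al. (2024) under independence, and by Doukhan & Lang (2009) under dependence. We use none of these results.

*Remark 3.* The input may itself come from resampling. Suppose that all density ratios are bounded, all samples have size $n$, and $\ell$ is fixed. Suppose also that, for every bounded $\varphi$, $S_1$ is asymptotically regular and $\Pr\{|\bar\varphi-E_1(\varphi)|>\epsilon\}=o(n^{-1})$ for each $\epsilon>0$. Then (C1)–(C3) hold for every bounded $g$ with constant $W$, so $S_2$ is asymptotically regular for bounded functions. The tail bound passes from $\bar r$ and $\overline{rh_\ell}$ to their ratio $\hat E(h_\ell)$. It then passes to $\bar g_2$, because the conditional fourth moment of $\bar g_2-\hat E(h_\ell)$ given $S_1$ is uniformly $O(k^{-2})$. Thus $S_2$ inherits both properties, and Proposition 1 applies to any fixed number of successive stages.

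## 3 Examples

Both examples use the sample space $\{-1,1\}$, with $P_1$ uniform and $n_1=n_2=n$.

### 3.1 A sample that occasionally collapses

Let $P_2(\{1\})=3/4$ and $g(x)=8x-4$, so that $r(x)=1+x/2$, $E_2(g)=0$, and $V_2(g)=48$. Let $\Psi_2$ stay in place with probability $1/2$ and otherwise draw from $P_2$, and take $\ell=1$. Then $h_1(x)=4x-2$ and $r(x)h_1(x)=3x$.

With probability $1-1/n$, let $S_1$ be an independent sample from $P_1$. Otherwise, let it consist of $n$ copies of one draw from $P_1$. This sample is asymptotically regular for every function, with $v_1=2V_1$. Hence (C1) and (C2) hold with constant $W$, and (2) would give
$$
n\operatorname{var}(\bar g_2)\to18+48=66 .
$$
Conditionally on the independent alternative, Propositions 1 and 2(c) give $nE(\bar g_2^2)\to9+48$. Conditionally on the collapsed alternative, $E(\bar g_2^2)\to E_1(h_1^2)=20$. The overall mean is $O(n^{-1})$, so in fact
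$$
n\operatorname{var}(\bar g_2)\to9+48+20=77 .
$$
Therefore (C3) cannot be omitted, even with Tan's form of the remainder. In particular, asymptotic regularity alone does not imply the variance formula.

### 3.2 A long chain that does not move

Let $P_2=P_1$, let $S_1$ be an independent sample from $P_1$, and take $g(x)=x$, $k=1$, and $\ell=n$. As in Dau & Chopin (2022, Section 3.1), consider the identity kernel. Conditions (C1) and (C3) hold with $W=1$, but $s_\ell\equiv1$. The variance of $\bar g_2$ is exactly $1$, whereas the leading terms of (2) sum to $1+1/n$. Therefore the requirement $\delta_\ell\to0$ in (C2) cannot be omitted either.

## 4 Summary

Under (C1)–(C3), the bias and variance expansions for generalized resample-move follow from one conditioning step and one uniform estimate for a ratio. The number and length of the chains enter the remainder for the second variance term only through $\delta_\ell/k$, which tends to zero however the output size grows. We do not claim that the conditions are the weakest possible, but the examples show that some restriction is needed on both the tails of the input sample and the behavior of long chains.

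## Appendix I: Technical details

Write $n=n_1$, $D=1-\bar r$, and $\|X\|_2=\{E(X^2)\}^{1/2}$.

### I.1 Proof of Proposition 1

By (C1), $E_2(W)=E_1(rW)<\infty$. Hence the functions $f$ with $\|f\|_W=\sup|f|/W<\infty$ and $E_2(f)=0$ form a Banach space $\mathcal F$. The uniform boundedness principle states that a family of continuous seminorms on a Banach space, if bounded at each point, is uniformly bounded on the unit ball.

**Lemma 1.** *Assume (C1) and (C3). Put $A=\overline{rf}$ and $T=\hat E(f)$. Uniformly over $f$ in the unit ball of $\mathcal F$,*
$$
\operatorname{var}(A)=O(n^{-1}),\qquad E(T)=O(n^{-1}),\qquad E(T^2)=\operatorname{var}(A)+o(n^{-1}).
$$

*Proof.* We have $|A|\le\|f\|_W\,\overline{rW}$, and $\|\overline{rW}\|_2$ is finite for all large $n$. For these $n$, the seminorms $f\mapsto n|E(A)|$ and $f\mapsto n^{1/2}\|A\|_2$ are continuous on $\mathcal F$. By (C1), they are bounded in $n$ at each $f$. Therefore, uniformly on the unit ball,
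$$
E(A)=O(n^{-1}),\qquad \|A\|_2=O(n^{-1/2}).
$$
Since $\bar rT=A$ and $|T|\le M$, for every $\epsilon>0$,
$$
|T-A|=|DT|\le\epsilon|T|+Z_\epsilon,\qquad Z_\epsilon=M|D|\,1\{|D|>\epsilon\}.\tag{3}
$$
Here $Z_\epsilon$ does not depend on $f$, and $\|Z_\epsilon\|_2=o(n^{-1/2})$ by (C3). Taking $\epsilon=1/2$ gives $|T|\le2|A|+2Z_{1/2}$, so $\|T\|_2=O(n^{-1/2})$. Taking $\epsilon$ arbitrarily small in (3) then gives $\|T-A\|_2=o(n^{-1/2})$. Consequently,
$$
E(T^2)=E(A^2)+o(n^{-1})=\operatorname{var}(A)+o(n^{-1}).
$$
Finally, $\|D\|_2=O(n^{-1/2})$ by (C1) with $\varphi=r$, so $|E(T)|\le|E(A)|+\|D\|_2\|T\|_2=O(n^{-1})$. $\square$

*Proof of Proposition 1.* Subtracting a constant, assume $E_2(g)=0$. Invariance gives $E_2(h_\ell)=0$ and $E_2(s_\ell)=\operatorname{var}_{y_0\sim P_2}(G_\ell)$. Since $h_\ell^2\le s_\ell\le\delta_\ell W$ and $W\ge1$, the functions $h_\ell$ and $s_\ell-E_2(s_\ell)$ belong to $\mathcal F$, with norms at most $\delta_\ell^{1/2}$ and $\{1+E_2(W)\}\delta_\ell$ respectively.

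Given $S_1$, the $k$ chain averages are independent, each with mean $\hat E(h_\ell)$ and second moment $\hat E(s_\ell)$. Hence $E(\bar g_2)=E\{\hat E(h_\ell)\}=O(n^{-1})$ by Lemma 1, which proves (1). Moreover,
$$
E(\bar g_2^2)=E\big[\{\hat E(h_\ell)\}^2\big]+\frac{E_2(s_\ell)}k+\frac1kE\Big[\hat E\{s_\ell-E_2(s_\ell)\}-\{\hat E(h_\ell)\}^2\Big].
$$
By Lemma 1 and the two norm bounds, the last term is $O\{\delta_\ell/(kn)\}$. This is $o(n^{-1})$, because $\max(k,\ell)\ge n_2^{1/2}\to\infty$. Applying Lemma 1 to the first term and subtracting $\{E(\bar g_2)\}^2=O(n^{-2})$ yields
$$
\operatorname{var}(\bar g_2)=\operatorname{var}(\overline{rh_\ell})+\frac1k\operatorname{var}_{y_0\sim P_2}(G_\ell)+o(n^{-1}).
$$
For each $\ell\in L$, $n\operatorname{var}(\overline{rh_\ell})\to v_1(rh_\ell)$ by (C1). By Lemma 1, there are $C$ and $n_0$, independent of $\ell$, such that this sequence lies in $[0,C\delta_\ell]$ for $n\ge n_0$, and hence so does its limit. For any $\epsilon>0$, only finitely many $\ell$ have $C\delta_\ell>\epsilon$. The convergence is therefore uniform in $\ell$, which proves (2). $\square$

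### I.2 Proof of Proposition 2

We use the standard fact that nonnegative integrable variables are uniformly integrable if they converge in distribution and their means converge to the finite mean of the limit (Billingsley 1999, Theorem 3.6).

(a) By (C1), $E(nD^2)\to v_1(r)$, so the variables $nD^2$ are uniformly integrable for large $n$. Since $\Pr(|D|>\epsilon)\to0$ and $M=\max_iW(x_i)$ is bounded, (C3) follows.

(b) For $M=\max_iW(x_i)$, we have $E(M^6)\le\sum_iE\{W(x_i)^6\}=O(n)$. By Hölder's inequality, the expectation in (C3) is at most
$$
\epsilon^{-2}E(M^2D^4)\le\epsilon^{-2}\{E(M^6)\}^{1/3}\{E(D^6)\}^{2/3}=o(n^{-1}).
$$

(c) Condition (C1) is immediate. Take $M=\hat E(W)$. On the event $\bar r\ge1/2$, we have $|D|/\bar r\le\min(1,2|D|)$, and hence
$$
M|D|\le|\overline{rW}-E_2(W)|+2E_2(W)|D|.
$$
The square of each term on the right, multiplied by $n$, is uniformly integrable by the classical central limit theorem and the fact above. Since $\Pr(|D|>\epsilon)\to0$, this event contributes $o(n^{-1})$ to (C3).

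On the event $\bar r<1/2$, we have $M^2D^2\le\sum_iW(x_i)^2$. By independence and $r\ge0$, its contribution is at most
$$
nE_1(W^2)\Pr\Big\{\sum_{i=2}^nr(x_i)<\frac n2\Big\}\le nE_1(W^2)\,e^{t/2}\{e^{t/2}E_1(e^{-tr})\}^{n-1}
$$
for any $t>0$. The function $e^{t/2}E_1(e^{-tr})$ equals $1$ at $t=0$ and has right derivative $-1/2$ there. For small fixed $t$, the bound thus decays exponentially in $n$.

(d) Put $g_0=g-E_2(g)$. The measure $|\Psi_2^j(y,\cdot)-P_2|$ has mass at most $2$, and the integral of $W$ against it is at most $c\rho^jW(y)$. The Cauchy–Schwarz inequality gives $|\Psi_2^jg_0|\le(2c\rho^jW)^{1/2}$ for $j\ge0$. Also, $\Psi_2^iW\le\{c+E_2(W)\}W$. Therefore
$$
\big|E\{g_0(y_{0,i})g_0(y_{0,i+j})\mid y_0=y\}\big|=\big|\Psi_2^i(g_0\Psi_2^jg_0)(y)\big|\le2c\{c+E_2(W)\}\rho^{j/2}W(y).
$$
Summing over pairs of times and dividing by $\ell^2$ gives (C2) with $\delta_\ell=O(1/\ell)$. $\square$

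## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A.M. (2017) "Importance sampling: Intrinsic dimension and computational cost," *Statistical Science*, 32, 405–431.

Billingsley, P. (1999) *Convergence of Probability Measures* (2nd edition), New York: Wiley.

Chopin, N. (2004) "Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference," *Annals of Statistics*, 32, 2385–2411.

Dau, H.-D. and Chopin, N. (2022) "Waste-free sequential Monte Carlo," *Journal of the Royal Statistical Society*, Ser. B, 84, 114–148.

Deligiannidis, G., Jacob, P.E., Khribch, E.M., and Wang, G. (2024) "On importance sampling and independent Metropolis–Hastings with an unbounded weight function," arXiv:2411.09514.

Doukhan, P. and Lang, G. (2009) "Evaluation for moments of a ratio with application to regression estimation," *Bernoulli*, 15, 1259–1286.

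Gilks, W.R. and Berzuini, C. (2001) "Following a moving target – Monte Carlo inference for dynamic Bayesian models," *Journal of the Royal Statistical Society*, Ser. B, 63, 127–146.

Le Fay, Y., Chopin, N., and Vihola, M. (2026) "On the complexity of standard and waste-free SMC samplers," arXiv:2604.03352.

Tan, Z. (2015) "Resampling Markov chain Monte Carlo algorithms: Basic analysis and empirical comparisons," *Journal of Computational and Graphical Statistics*, 24, 328–356.
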